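\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,bm}
\usepackage{cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\e}{\mathrm{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Multichannel Super-Resolution via Convex Relaxation: A Logarithmic Law in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the separation needed for exact multichannel super-resolution grows with the dimension $d$. Point sources in $[0,1]^d$ carry matrix amplitudes and are observed through their Fourier coefficients in $[-f_c,f_c]^d$. Two sources are required to be separated only if their amplitudes are not orthogonal. We prove that Total Variation (TV) minimization, and its lowest-order semidefinite relaxation, are exact at separation $(\frac1\pi\log(d\log ed)+\frac52)/f_c$. Half of this suffices for uncorrelated sources. Conversely, no method can recover all uncorrelated signals at separation $\frac1{2\pi}\log(\frac{d}{e\log d})/f_c$. The resolution limit therefore has order $(\log d)/f_c$, and for uncorrelated sources its leading constant is exactly $1/(2\pi)$. The guarantee covers scalar amplitudes, while the converse uses many channels.
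\end{abstract}

\section{Introduction}
Super-resolution is the recovery of point sources from the low end of their spectrum. A source often has several continuous parameters, such as delay, Doppler shift and angles, and is seen through several channels. In multiple-input multiple-output (MIMO) radar, for example, the amplitude of a target is the outer product of a receive signature and a transmit signature \cite{heckel}. Two sources may then differ in location or in signature. We ask how far apart the locations must be when the signatures do not distinguish the sources, and how this distance depends on the number $d$ of parameters.

For scalar amplitudes, Cand\`es and Fernandez-Granda \cite{candes} proved that TV minimization is exact at separation $2/f_c$ for $d=1$ and $2.38/f_c$ for $d=2$, where $f_c$ is the cut-off frequency. The first constant was lowered to $1.26$ in \cite{fernandez}. Valiulahi, Daei, Haddadi and Parvaresh \cite{valiulahi} lowered the second to $1.68$ by tensorizing the kernel of \cite{fernandez}. In both pairs of results the constant increases with $d$, and the proofs do not tell whether it must. The guarantee of \cite{poon} holds for every $d$, at a separation that depends on $d$ and on the number of sources. The extensions to vector amplitudes in \cite{fernandez,yangxie} separate every pair of sources, whatever their signatures.

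Logarithmic conditions are known for parametric methods. They guarantee Prony's method \cite{kunis1}, and separation $(4\log d+7)/(\pi f_c)$ gives a lower bound on the smallest singular value of the Vandermonde matrix \cite{kunis2}. See \cite{fannjiang} for a recent analysis of MUSIC. These conditions are sufficient, and the cited works do not show that they are necessary.

Implementation raises a further question. For $d\ge2$, the semidefinite program (SDP) used in \cite{valiulahi} is only the first member of a hierarchy of relaxations \cite{xu,decastro}. It has been observed to be tight in experiments \cite{catala}, but the Vandermonde decomposition theorem of \cite{yangxiestoica} needs a solution of rank below the side length of the array.

Our main result is a logarithmic law for the multichannel problem. Separation $(\frac1\pi+o(1))(\log d)/f_c$ suffices for TV minimization and for the first SDP, with any number of sources and channels. For uncorrelated sources the constant drops to $1/(2\pi)$, and this cannot be improved by any algorithm.

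The certificate is built from a matrix polynomial that is unitary everywhere, so no near-region or far-region estimates are needed. We obtain that polynomial by moving a Gram matrix to the identity in small steps. The step itself comes from the semidefinite description of quantum query algorithms \cite{barnum} (see also \cite{low}), and straight-line paths of Gram matrices were used in \cite{belovs}. The starting point uses Selberg's product inequality (see \cite{carruth}) and a function from Logan's work \cite{logan}. The converse rests on a weight with a large hole. Its closest precedent is the theorem of Carruth, Elkies, Gon\c{c}alves and Kelly \cite{carruth} that, in high dimension, the box $[-1,1]^d$ has no minorant of positive mass with spectrum in the same box.

We note two limits of the results. Our converse does not decide whether the logarithm is necessary for scalar amplitudes. Also, for scalar TV minimization with $d\le2$, the constants of \cite{fernandez,valiulahi} are smaller than ours.

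Section~\ref{sec.form} sets up the problem. Section~\ref{sec.tv} gives the theorems and the constructions behind them, and Section~\ref{sec.imp} treats the SDP. Section~\ref{sec.con} concludes. The remaining proofs are in the appendices.

\textbf{Notation}. Vectors and matrices are in boldface. We write $\e(u)=e^{j2\pi u}$, $\mathrm{sinc}\,u=\sin(\pi u)/(\pi u)$ and $\mathbb T=\mathbb R/\mathbb Z$. Logarithms are natural. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the spectral and nuclear norms, and $\|\cdot\|_\infty$ denotes the wrap-around maximum distance on $\mathbb T^d$ or $\mathbb Z_N^d$. The conjugate transpose is $(\cdot)^H$, the semidefinite order is $\preceq$, and $\bm e_i$ is the $i$th standard basis vector.

\section{Problem Formulation}\label{sec.form}
Consider a finitely supported measure on $\mathbb T^d$ with amplitudes in $\mathbb C^{L\times M}$. Splitting each amplitude by its singular value decomposition gives
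\begin{equation}\label{eq.model}
\bm X=\sum_{i=1}^r c_i\,\bm a_i\bm b_i^H\,\delta_{\bm t_i},\qquad c_i>0,
\end{equation}
with unit \emph{signatures} $\bm a_i\in\mathbb C^L$ and $\bm b_i\in\mathbb C^M$. Locations may repeat, in which case both signatures are orthogonal. We call the sources \emph{uncorrelated} if $\bm b_1,\dots,\bm b_r$ are orthonormal. When the $M$ columns are snapshots, this means that the source waveforms are orthogonal.

Let $f_c\ge1$ be an integer and $J=\{-f_c,\dots,f_c\}^d$. We observe
\begin{equation}
\bm Y_{\bm k}=\int_{\mathbb T^d}\e(-\bm k^T\bm t)\,\bm X(d\bm t),\qquad \bm k\in J,
\end{equation}
written $\bm Y=\mathcal F\bm X$. The number of sources, their locations, their signatures and their weights are all unknown. The case $L=M=1$, $d=2$ is the problem of \cite{valiulahi}.

\section{Total Variation Minimization for $d$-D Sources}\label{sec.tv}
We estimate $\bm X$ by solving
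\begin{equation}
\mathrm P_{\TV}:\quad \min_{\bm Z}\ \|\bm Z\|_{\TV}\quad\text{subject to}\quad \mathcal F\bm Z=\bm Y .
\end{equation}
Here $\bm Z$ ranges over matrix-valued measures, and $\|\bm Z\|_{\TV}$ is the supremum of $\sum_E\|\bm Z(E)\|_*$ over finite Borel partitions of $\mathbb T^d$. Thus $\|\bm X\|_{\TV}=\sum_ic_i$.

\begin{defn}
The minimum separation $\Delta(\bm X)$ is the smallest value of $\|\bm t_i-\bm t_{i'}\|_\infty$ over pairs $i\ne i'$ with
\[
\bm a_i^H\bm a_{i'}\ne0\quad\text{or}\quad\bm b_i^H\bm b_{i'}\ne0 .
\]
If there is no such pair, $\Delta(\bm X)=1/2$.
\end{defn}

We always have $0<\Delta(\bm X)\le1/2$. For scalar amplitudes this is the usual separation. In general, up to $\min(L,M)$ sources may be arbitrarily close to each other. Put
\begin{equation}
\Lambda_d=\frac1\pi\log\big(d\log(ed)\big)+\frac52 .
\end{equation}
For instance, $\Lambda_2<2.9$, $\Lambda_3<3.1$ and $\Lambda_{1000}<5.4$.

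\begin{thm}\label{thm.main}
Let $d,f_c,L,M\ge1$. Suppose that
\begin{itemize}
\item[(a)] $\Delta(\bm X)\ge\Lambda_d/f_c$, or
\item[(b)] the sources are uncorrelated and $\Delta(\bm X)\ge\Lambda_d/(2f_c)$.
\end{itemize}
Then $\bm X$ is the unique solution of $\mathrm P_{\TV}$.
\end{thm}

For the converse, call $(\bm X,\bm X')$ an \emph{ambiguous pair at level $R$} if $\bm X\ne\bm X'$, both signals are uncorrelated with separation at least $R/f_c$, they have the same support and the same TV norm, and $\mathcal F\bm X=\mathcal F\bm X'$. The number of channels may depend on $d$ and $f_c$.

\begin{thm}\label{thm.conv}
\begin{itemize}
\item[(a)] For every $d\ge3$ and all sufficiently large $f_c$, there is an ambiguous pair at level
\[
R=\frac1{2\pi}\log\frac{d}{e\log d}.
\]
\item[(b)] Fix $R>0$ and $\varepsilon>0$. For all sufficiently large $d$ and $f_c$, there is an ambiguous pair at level $R$ with $\|\bm X+\bm X'\|_{\TV}\le\varepsilon\|\bm X\|_{\TV}$.
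\end{itemize}
\end{thm}

Let $\kappa_d$ be the infimum of all $\kappa$ such that, for every $f_c,L,M$, the program $\mathrm P_{\TV}$ recovers all signals with $\Delta(\bm X)\ge\kappa/f_c$. Let $\kappa_d^{\mathrm u}$ be the same quantity for uncorrelated signals. The two theorems give
\begin{align}
\kappa_d^{\mathrm u}&=\frac{\log d}{2\pi}+O(\log\log d),\label{eq.law}\\
\kappa_d^{\mathrm u}\le\kappa_d&\le\frac{\log d}{\pi}+O(\log\log d).\label{eq.law2}
\end{align}
Both statements remain true if $\mathrm P_{\TV}$ is replaced by the best possible decoder, even one that is told the support. By Theorem~\ref{thm.conv}(b), no dimension-free separation permits even approximate recovery.

\subsection{Uniqueness Guaranty}
Theorem~\ref{thm.main} follows from the existence of a matrix-valued dual certificate.

\begin{prop}\label{prop.cert}
Under either hypothesis of Theorem~\ref{thm.main}, there is an $L\times M$ polynomial
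\begin{equation}\label{eq.Qform}
\bm Q(\bm t)=\sum_{\bm k\in J}\bm C_{\bm k}\,\e(\bm k^T\bm t)
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] $\|\bm Q(\bm t)\|\le1$ for all $\bm t$.
\item[(ii)] $\bm a_i^H\bm Q(\bm t_i)\bm b_i=1$ for all $i$.
\item[(iii)] If $\bm a^H\bm Q(\bm t)\bm b=1$ for unit vectors $\bm a,\bm b$, then $\bm t$ is a source location, $\bm a\in\mathrm{span}\{\bm a_i:\bm t_i=\bm t\}$ and $\bm b\in\mathrm{span}\{\bm b_i:\bm t_i=\bm t\}$.
\end{itemize}
\end{prop}

The proposition and the theorem are proved in Appendix~\ref{app.cert}.

\subsection{Construction of the dual certificate}
A \emph{unitary polynomial of degree $n$} is a square matrix polynomial $\bm U(\bm t)$ with frequencies in $\{0,\dots,n\}^d$ that is unitary for every $\bm t$. The main step is that one such polynomial can make all sources exactly orthogonal.

\begin{prop}\label{prop.unitary}
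Let $0<\Delta\le1/2$. Let $\bm a_1,\dots,\bm a_r\in\mathbb C^L$ be unit vectors with $\bm a_i^H\bm a_{i'}=0$ whenever $i\ne i'$ and $\|\bm t_i-\bm t_{i'}\|_\infty<\Delta$. Then there are an integer $D$, an isometry $\bm S:\mathbb C^L\to\mathbb C^D$ and a $D\times D$ unitary polynomial $\bm U$ of degree $n<\Lambda_d/\Delta$ such that
\begin{equation}\label{eq.orth}
\bm U(\bm t_i)\bm S\bm a_i=\bm e_i,\qquad i=1,\dots,r.
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app.unitary}. Apply the proposition with $\Delta=\Delta(\bm X)$ to the $\bm a_i$ to get $(\bm U,\bm S,n)$, and to the $\bm b_i$ to get $(\bm U',\bm S',n')$. For uncorrelated sources take instead a constant $\bm U'$, so that $n'=0$. After padding, both have the same size $D$. In case (a) we have $n,n'\le f_c-1$, and in case (b) we have $n\le2f_c-1$. In both cases
\begin{equation}\label{eq.budget}
n+n'+1\le2f_c .
\end{equation}

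Put $\bm F=\bm U\bm S$ and $\bm F'=\bm U'\bm S'$. With $\tau_1,\dots,\tau_d$ denoting the coordinates of $\bm t$, let
\begin{equation}
v(\bm t)=\prod_{\ell=1}^d\e\big((n-f_c)\tau_\ell\big)\,\frac{1+\e(\tau_\ell)}2 .
\end{equation}
Then $v(\bm0)=1$ and $|v|<1$ elsewhere. The certificate is
\begin{align}
\bm Q(\bm t)&=\bm F(\bm t)^H\bm V(\bm t)\bm F'(\bm t),\label{eq.Q}\\
\bm V(\bm t)&=\sum_{i=1}^r v(\bm t-\bm t_i)\,\bm e_i\bm e_i^H.\nonumber
\end{align}

\subsection{Construction of the ambiguous signals}
The converse uses a nonnegative weight that has the low-order moments of the uniform weight but vanishes on a cube.

\begin{prop}\label{prop.hole}
Let $R>0$ and
\begin{equation}\label{eq.holecond}
d>\lceil2\pi R\rceil\cosh(2\pi R+1).
\end{equation}
There is an integer $K>2R$ such that the following holds for all sufficiently large $f_c$, with $N=\lfloor Kf_c/R\rfloor$. Some $\nu:\mathbb Z_N^d\to[0,\infty)$ vanishes on $\{\|\bm y\|_\infty\le f_c\}$, has mean one, and satisfies
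\begin{equation}\label{eq.moments}
\sum_{\bm y}\nu(\bm y)\,\e(\bm m^T\bm y/N)=0,\qquad 0<\|\bm m\|_\infty\le K .
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app.hole}. Given such a weight, take $L=M=N^d$ and index the channels by $\bm y\in\mathbb Z_N^d$. For each $\bm m\in\mathbb Z_N^d$, place a source of weight one at $\bm m/N$ with signatures
\begin{equation}\label{eq.example}
\begin{aligned}
\bm b_{\bm m}(\bm y)&=N^{-d/2}\,\e(\bm m^T\bm y/N),\\
\bm a_{\bm m}(\bm y)&=\sqrt{\nu(\bm y)}\;\bm b_{\bm m}(\bm y).
\end{aligned}
\end{equation}
Condition (\ref{eq.moments}) makes nearby sources orthogonal, and the hole in $\nu$ makes a whole column of the signal invisible. Appendix~\ref{app.conv} gives the details.

\section{Implementation}\label{sec.imp}
Stack the coefficients $\bm C_{\bm k}$ into an $L|J|\times M$ matrix $\bm C$, and let $\bm Q_0$ have $L\times L$ blocks indexed by $J\times J$. The lowest-order semidefinite form of the dual of $\mathrm P_{\TV}$ is
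\begin{equation}\label{eq.sdp}
\begin{aligned}
\max_{\bm C,\bm Q_0}\quad&\mathrm{Re}\sum_{\bm k\in J}\tr(\bm C_{\bm k}^H\bm Y_{\bm k})\\
\text{subject to}\quad&\sum_{\bm k-\bm k'=\bm m}(\bm Q_0)_{\bm k\bm k'}=\delta_{\bm m,\bm0}\bm I_L\quad\forall\bm m,\\
&\begin{bmatrix}\bm Q_0&\bm C\\ \bm C^H&\bm I_M\end{bmatrix}\succeq\bm0 .
\end{aligned}
\end{equation}
For $L=M=1$ and $d=2$, this is the program solved in \cite{valiulahi}.

\begin{prop}
Under either hypothesis of Theorem~\ref{thm.main}, the value of (\ref{eq.sdp}) is $\|\bm X\|_{\TV}$. Every point in the relative interior of the optimal set defines a polynomial (\ref{eq.Qform}) with properties (i)--(iii).
\end{prop}
\begin{IEEEproof}
Feasibility gives $\bm C\bm C^H\preceq\bm Q_0$, and hence $\bm Q(\bm t)\bm Q(\bm t)^H\preceq\bm I_L$. So (i) holds. The objective equals $\sum_ic_i\,\mathrm{Re}\,\bm a_i^H\bm Q(\bm t_i)\bm b_i$. It is at most $\|\bm X\|_{\TV}$, with equality exactly when (ii) holds.

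We next show that (\ref{eq.Q}) is feasible. Let $\bm k_0=(n-f_c)(1,\dots,1)^T$. Then $\bm V$ is the average, over $\bm\epsilon\in\{0,1\}^d$ and both signs, of the unitary diagonal matrices
\[
\begin{aligned}
\bm D(\bm t)={}&\sum_{i\le r}\e\big((\bm k_0+\bm\epsilon)^T(\bm t-\bm t_i)\big)\bm e_i\bm e_i^H\\
&\pm\e(\bm k_0^T\bm t)\sum_{i>r}\bm e_i\bm e_i^H .
\end{aligned}
\]
For each of them, $\bm P=\bm F^H\bm D\bm U'$ has frequencies in $J$ by (\ref{eq.budget}), and $\bm P\bm P^H=\bm I_L$. Let $\widetilde{\bm P}$ stack its coefficients. The pair $\bm C=\widetilde{\bm P}\bm S'$, $\bm Q_0=\widetilde{\bm P}\widetilde{\bm P}^H$ is feasible. The average of these pairs is feasible and has polynomial (\ref{eq.Q}), so it is optimal.

A point in the relative interior of the optimal set is a convex combination of this solution, with positive weight, and another optimal solution. It therefore inherits (iii).
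\end{IEEEproof}

For such a solution, the support of $\bm X$ is the set where $\|\bm Q(\bm t)\|=1$. At each of these points, the singular vectors for the value one span the signature spaces. The amplitudes then solve a linear system, whose solution is unique by Appendix~\ref{app.cert}.

\section{Conclusion And Future Directions}\label{sec.con}
The separation needed for multichannel super-resolution grows like $(\log d)/f_c$. A single SDP attains this order, and for uncorrelated sources it attains the optimal leading constant.

Three questions remain. The first is whether the factor of two between (\ref{eq.law}) and (\ref{eq.law2}) is real. The second is the growth rate for approximate recovery, which Theorem~\ref{thm.conv}(b) only shows to be unbounded. The third is whether scalar amplitudes admit a dimension-free separation.

The weight $\nu$ restricts how the third question can be answered. Let $p\in\ell^1(\mathbb Z^d)$ be real and nonpositive outside $J$, and suppose its Fourier series vanishes for $\|\bm t\|_\infty\ge R/f_c$. Under (\ref{eq.holecond}) and for large $f_c$, (\ref{eq.moments}) gives $\sum_{\bm k}p_{\bm k}=\sum_{\bm k}p_{\bm k}\nu(\bm k)\le0$. Hence minorants of the kind used in \cite{kunis1,kunis2} cannot go below $(1-o(1))(\log d)/(2\pi f_c)$.

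\appendices
\section{Useful Lemmas}
For a summable sequence $p$ on $\mathbb Z^d$, write $\hat p(\bm t)=\sum_{\bm k}p_{\bm k}\e(\bm k^T\bm t)$. A sequence on $\mathbb Z$ is \emph{$\Delta$-local} if $\hat p(t)=0$ whenever $\mathrm{dist}(t,\mathbb Z)\ge\Delta$.

\begin{lem}\label{lem.sample}
Let $g$ be entire of exponential type at most $2\pi$, with $g(\xi)=O(\xi^{-2})$ on the real line. For $0<\Delta\le1$ and real $k_0$, the sequence $p_k=\Delta g(\Delta(k-k_0))$ is $\Delta$-local, and $\sum_kp_k=\int g$.
\end{lem}
\begin{IEEEproof}
The Fourier transform of $g$ is continuous. By the Paley--Wiener theorem it vanishes outside $(-1,1)$. Both claims follow from Poisson summation.
\end{IEEEproof}

Fix $\bm t_1,\dots,\bm t_r$ and $\Delta$. Call $(i,i')$ a \emph{close pair} if $i\ne i'$ and $\|\bm t_i-\bm t_{i'}\|_\infty<\Delta$. For a function $\phi$ on $\mathbb T^d$ and an $r\times r$ matrix $\bm E$, put
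\[
(\phi\circ\bm E)_{ii'}=\phi(\bm t_{i'}-\bm t_i)\,E_{ii'} .
\]

\begin{lem}\label{lem.mult}
Let $p,p'$ be real summable sequences and let $\bm E$ be Hermitian.
\begin{itemize}
\item[(a)] $\hat p\circ\bm E$ is Hermitian, and $\|\hat p\circ\bm E\|\le\|p\|_1\|\bm E\|$.
\item[(b)] If $p\le p'$ and $\bm E\succeq\bm0$, then $\hat p\circ\bm E\preceq\hat p'\circ\bm E$.
\item[(c)] If $\bm E$ vanishes on close pairs and $p$ is a tensor product of $\Delta$-local sequences, then $\hat p\circ\bm E=\hat p(\bm0)\,\mathrm{diag}(\bm E)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
We have $\hat p\circ\bm E=\sum_{\bm k}p_{\bm k}\bm Z_{\bm k}^H\bm E\bm Z_{\bm k}$, where $\bm Z_{\bm k}=\mathrm{diag}(\e(\bm k^T\bm t_i))$ is unitary. This gives (a) and (b). For (c), a pair $i\ne i'$ that is not close differs by at least $\Delta$ in some coordinate, and the corresponding factor of $\hat p$ vanishes.
\end{IEEEproof}

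\section{Proof of Proposition \ref{prop.cert} and Theorem \ref{thm.main}}\label{app.cert}
In each coordinate, the frequencies of $\bm F^H$, $\bm V$ and $\bm F'$ lie in $[-n,0]$, $[n-f_c,n-f_c+1]$ and $[0,n']$, respectively. By (\ref{eq.budget}), those of $\bm Q$ lie in $J$.

The matrices $\bm F(\bm t)$ and $\bm F'(\bm t)$ are isometries and $\|\bm V(\bm t)\|\le1$, which gives (i). Property (ii) follows from (\ref{eq.orth}) and $v(\bm0)=1$.

Suppose that $\bm a^H\bm Q(\bm t)\bm b=1$. The unit vectors $\bm u=\bm F(\bm t)\bm a$ and $\bm u'=\bm F'(\bm t)\bm b$ satisfy $\bm u^H\bm V(\bm t)\bm u'=1$. The matrix $\bm V(\bm t)$ is diagonal. Its entries equal one at the indices with $\bm t_i=\bm t$ and have modulus below one elsewhere. Hence $\bm u$ and $\bm u'$ lie in $\mathrm{span}\{\bm e_i:\bm t_i=\bm t\}$. For these indices, the injective maps $\bm F(\bm t)$ and $\bm F'(\bm t)$ send $\bm a_i$ and $\bm b_i$ to $\bm e_i$. This proves (iii) and the proposition.

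Now let $\bm Z$ be feasible for $\mathrm P_{\TV}$, with polar decomposition $d\bm Z=\bm\Theta\,d|\bm Z|$ and $\|\bm\Theta\|_*=1$. Since $\bm Q$ has frequencies in $J$,
\[
\begin{aligned}
\|\bm X\|_{\TV}&=\mathrm{Re}\int\tr(\bm Q^Hd\bm X)\\
&=\mathrm{Re}\int\tr(\bm Q^H\bm\Theta)\,d|\bm Z|\le\|\bm Z\|_{\TV}.
\end{aligned}
\]
So $\bm X$ is optimal. If $\bm Z$ is also optimal, then for $|\bm Z|$-almost every $\bm t$, each singular pair $(\bm a,\bm b)$ of $\bm\Theta(\bm t)$ with nonzero singular value satisfies $\bm a^H\bm Q(\bm t)\bm b=1$. By (iii),
\[
\bm Z=\sum_{i,i':\,\bm t_i=\bm t_{i'}}\gamma_{ii'}\,\bm a_i\bm b_{i'}^H\,\delta_{\bm t_i}
\]
for some scalars $\gamma_{ii'}$. The polynomial
\[
\bm Q_{ii'}(\bm t)=v(\bm t-\bm t_i)\,\bm F(\bm t)^H\bm e_i\bm e_{i'}^H\bm F'(\bm t)
\]
also has frequencies in $J$, and (\ref{eq.orth}) gives $\int\tr(\bm Q_{ii'}^Hd\bm Z)=\gamma_{ii'}$. The data therefore determine every $\gamma_{ii'}$, and $\bm Z=\bm X$.

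\section{Proof of Proposition \ref{prop.unitary}}\label{app.unitary}
Call an $r\times r$ matrix \emph{reachable with degrees $(n_1,\dots,n_d)$} if it is the Gram matrix of the vectors $\bm U(\bm t_i)\bm S\bm a_i$, where $\bm S$ is an isometry and $\bm U$ is an everywhere unitary polynomial with frequencies in $\prod_\ell\{0,\dots,n_\ell\}$. It is enough to reach $\bm I$, because a constant unitary factor then gives (\ref{eq.orth}). Set
\[
\rho=\log\big(d\log(ed)\big)+5.3 .
\]
We use three lemmas. The first reaches a well-conditioned matrix, and the other two remove the remaining error exactly.

\begin{lem}\label{lem.start}
For some integer $n_0<\rho/(\pi\Delta)-1$, a matrix $\bm G_0$ is reachable with degrees $(n_0,\dots,n_0)$ that has unit diagonal, vanishes on close pairs, and satisfies $\frac23\bm I\preceq\bm G_0\preceq\frac32\bm I$.
\end{lem}

\begin{lem}\label{lem.step}
If $\bm G$ is reachable and $\bm0\preceq\bm B\preceq\bm G$, then
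\[
\bm G+(\e(\tau_\ell)-1)\circ\bm B
\]
is reachable with one more degree in coordinate $\ell$.
\end{lem}

\begin{lem}\label{lem.finish}
Starting from $\bm G_0$, the identity is reachable with $s=\lceil3/(4\Delta)\rceil$ more degrees in each coordinate.
\end{lem}

The total degree is
\[
n_0+s<\frac1\Delta\Big(\frac\rho\pi+\frac34\Big)<\frac{\Lambda_d}\Delta,
\]
since $5.3/\pi+3/4<5/2$. This proves the proposition.

\section{Proof of Lemma \ref{lem.start}}
Let $R=\rho/(2\pi)$ and define
\begin{align*}
g_1(\xi)&=\mathrm{sinc}^2(\xi/\rho),\\
g(\xi)&=\cos^2\!\Big(\pi(1-1/\rho)\sqrt{\xi^2-R^2}\Big)\,g_1(\xi).
\end{align*}
Both functions are nonnegative on $\mathbb R$ and satisfy the hypotheses of Lemma~\ref{lem.sample}. Moreover, $g\le g_1$ for $|\xi|\ge R$, and $\int g_1=\rho$. Lemma~\ref{lem.sample} with $\Delta=1$ gives
\[
\int g=\sum_kg(k)\ge g(0)=\cosh^2\frac{\rho-1}2\ge\frac{e^{\rho-1}}4 .
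\]
Let $u=\log(ed)\ge1$. Then $\rho\le2(u-1)+5.3\le5.3u$ and $e^\rho\ge200du$. Therefore
\begin{equation}\label{eq.eta}
\eta:=\frac{\int g_1}{\int g}\le\frac{4e\cdot5.3}{200\,d}<\frac1{3d}.
\end{equation}

Take $n_0=\lceil2R/\Delta\rceil-2$, so that $0\le n_0<\rho/(\pi\Delta)-1$. With $\xi_k=\Delta(k-n_0/2)$, set
\[
q_k=\frac{\Delta\,g(\xi_k)}{\int g},\qquad \mu_k=\frac{\Delta\,g_1(\xi_k)}{\int g}.
\]
These sequences are nonnegative and $\Delta$-local, with sums $1$ and $\eta$. Let $\tilde q$ agree with $q$ on $\{0,\dots,n_0\}$ and vanish elsewhere. Outside that window we have $|\xi_k|\ge R$, and so $q_k\le\mu_k$. Hence, pointwise on $\mathbb Z^d$,
\[
q^{\otimes d}-\sum_{\ell=1}^dq^{\otimes(\ell-1)}\otimes\mu\otimes q^{\otimes(d-\ell)}\le\tilde q^{\otimes d}\le q^{\otimes d}.
\]

The Gram matrix $\bm A=(\bm a_i^H\bm a_{i'})$ is positive semidefinite, has unit diagonal and vanishes on close pairs. Lemma~\ref{lem.mult}(b),(c) and (\ref{eq.eta}) yield
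\[
\tfrac23\bm I\preceq(1-d\eta)\bm I\preceq\widehat{\tilde q^{\otimes d}}\circ\bm A\preceq\bm I .
\]
The diagonal entries of this matrix share one value $\sigma\in[\frac23,1]$. So $w=\tilde q^{\otimes d}/\sigma$ is a probability vector on $\{0,\dots,n_0\}^d$, and $\bm G_0=\hat w\circ\bm A$ has the stated properties. It is reached by
\[
\bm S\bm a=(\sqrt{w_{\bm k}}\,\bm a)_{\bm k},\qquad \bm U(\bm t)=\mathrm{diag}\big(\e(\bm k^T\bm t)\bm I_L\big)_{\bm k}.
\]

\section{Proof of Lemma \ref{lem.step}}
Let $\bm u_i=\bm U(\bm t_i)\bm S\bm a_i$ have Gram matrix $\bm G$. Pad $\bm U$ with an identity block and $\bm S$ with zero rows so that $D\ge2r$. Choose $\bm x_i,\bm z_i\in\mathbb C^r$ with Gram matrices $\bm G-\bm B$ and $\bm B$. The vectors $(\bm x_i,\bm z_i,\bm0)$ also have Gram matrix $\bm G$, so a constant unitary matrix $\bm R$ maps each $\bm u_i$ to $(\bm x_i,\bm z_i,\bm0)$. Replace $\bm U(\bm t)$ by
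\[
\mathrm{diag}\big(\bm I_r,\ \e(\tau_\ell)\bm I_r,\ \bm I_{D-2r}\big)\,\bm R\,\bm U(\bm t).
\]
The new Gram matrix is $\bm G-\bm B+\e(\tau_\ell)\circ\bm B$.

\section{Proof of Lemma \ref{lem.finish}}
We use the cosine window of Ingham \cite{ingham}. The function
\[
\psi(\xi)=\frac{8\cos^2\pi\xi}{\pi^2(1-4\xi^2)^2}
\]
is the squared Fourier transform of $\sqrt2\cos\pi x$ on $[-\frac12,\frac12]$. By Plancherel's theorem, $\int\psi=1$ and $\int\xi^2\psi=\frac14$. Apply Lemma~\ref{lem.sample} to $\psi$ and to $\xi^2\psi$. It shows that $p_k=\Delta\psi(\Delta k)$ is a $\Delta$-local probability sequence with $\sum k^2p_k=1/(4\Delta^2)$. By the Cauchy--Schwarz inequality, $\sum|k|p_k\le1/(2\Delta)$.

Each $\e(k\tau)-1$ equals $\e(\tau)-1$ times a sum of $|k|$ exponentials with coefficients $\pm1$. Hence there is a real sequence $\gamma$ with
\begin{equation}\label{eq.div}
\hat p(\tau)-1=(\e(\tau)-1)\hat\gamma(\tau),\qquad\|\gamma\|_1\le\frac1{2\Delta}.
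\end{equation}

Put $\bm E_0=\bm G_0-\bm I$ and $\bm E_\ell=\hat p(\tau_\ell)\circ\bm E_{\ell-1}$ for $1\le\ell\le d$. Since $\hat p(\tau_\ell)\circ\bm I=\bm I$, Lemma~\ref{lem.mult}(a),(b) give
\[
\|\bm E_\ell\|\le\tfrac12,\qquad\bm I+\bm E_\ell\succeq\tfrac23\bm I .
\]
The matrix $\bm E_0$ has zero diagonal and vanishes on close pairs, so $\bm E_d=\bm0$ by Lemma~\ref{lem.mult}(c).

It remains to pass from $\bm I+\bm E_{\ell-1}$ to $\bm I+\bm E_\ell$ in $s$ steps in coordinate $\ell$. Let
\[
\bm B_\ell=\tfrac13\bm I+\tfrac1s\,\hat\gamma(\tau_\ell)\circ\bm E_{\ell-1}.
\]
The second term is Hermitian, with norm at most $1/(4\Delta s)\le\frac13$. Thus $\bm0\preceq\bm B_\ell\preceq\frac23\bm I$. By (\ref{eq.div}) and the identity $(\e(\tau_\ell)-1)\circ\bm I=\bm0$,
\[
(\e(\tau_\ell)-1)\circ\bm B_\ell=\frac{\bm E_\ell-\bm E_{\ell-1}}s .
\]
Every matrix on the segment from $\bm I+\bm E_{\ell-1}$ to $\bm I+\bm E_\ell$ dominates $\frac23\bm I$, and hence dominates $\bm B_\ell$. So Lemma~\ref{lem.step} can be applied $s$ times in a row. Doing this for $\ell=1,\dots,d$ reaches $\bm I$.

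\section{Proof of Proposition \ref{prop.hole}}\label{app.hole}
Write $\rho=2\pi R$ and $m=\lceil\rho\rceil$. For an integer $K$, let $\theta=\rho/K$ and $\alpha=\theta(1+1/m)$, so that $\alpha\le(\rho+1)/K$. By (\ref{eq.holecond}), we can fix $K>2R$ so large that $\alpha<\pi$ and
\[
H:=m\cosh\big(2K\tan(\alpha/2)\big)<d .
\]

\emph{Step 1: a one-dimensional inequality.} Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $K$ on $\mathbb R/2\pi\mathbb Z$. We claim that
\begin{equation}\label{eq.remez}
\Big|\int_{-\theta}^{\theta}P\Big|\le H\,\mathcal I(P),\qquad \mathcal I(P):=\int_\theta^{2\pi-\theta}|P|,
\end{equation}
for all $P\in\mathcal P$. Taking the even part of $P$ preserves the left side and does not increase the right side, so assume that $P$ is even. Then
\[
\tilde P(\phi)=\int_{\phi-\theta/m}^{\phi+\theta/m}P
\]
is a polynomial of degree at most $K$ in $\cos\phi$. It is bounded by $\mathcal I(P)$ for $\cos\phi\in[-1,\cos\alpha]$. By the extremal property of the Chebyshev polynomial $T_K$, for every $\phi$,
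\[
\begin{aligned}
|\tilde P(\phi)|&\le T_K\big(1+2\tan^2(\alpha/2)\big)\,\mathcal I(P)\\
&\le\cosh\big(2K\tan(\alpha/2)\big)\,\mathcal I(P).
\end{aligned}
\]
The integral of $P$ over $[-\theta,\theta]$ is a sum of $m$ values of $\tilde P$. This proves (\ref{eq.remez}).

\emph{Step 2: a high-pass sequence.} Let $W=\{-f_c,\dots,f_c\}\subset\mathbb Z_N$. As $f_c\to\infty$, we have $2\pi f_c/N\to\theta$. Riemann sums converge uniformly on the compact set $\{P\in\mathcal P:\mathcal I(P)=1\}$. Since $H<d$, for all large $f_c$ and all $P\in\mathcal P$,
\[
\Big|\sum_{y\in W}P(2\pi y/N)\Big|\le d\sum_{y\notin W}|P(2\pi y/N)| .
\]
So the sum over $W$ is a linear functional of the values of $P$ outside $W$, with norm at most $d$ for the $\ell^1$ norm. By the Hahn--Banach theorem, it is represented by real coefficients of modulus at most $d$. Let $h$ equal minus these coefficients outside $W$, and one on $W$. Then $|h|\le d$, and
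\begin{equation}\label{eq.high}
\sum_{y\in\mathbb Z_N}h(y)\,\e(ky/N)=0,\qquad|k|\le K .
\end{equation}

\emph{Step 3: the weight.} We spread the large values of $h$ over the $d$ coordinate directions. Define
\[
\nu(\bm y)=1-\frac1d\sum_{\ell=1}^dh(y_\ell)\prod_{\ell'\ne\ell}\mathbf 1_W(y_{\ell'}).
\]
If all coordinates lie in $W$, then $\nu(\bm y)=0$. If only $y_\ell$ lies outside $W$, then $\nu(\bm y)=1-h(y_\ell)/d\ge0$. If two or more coordinates lie outside $W$, then $\nu(\bm y)=1$.

By (\ref{eq.high}), applied to the sum over $y_\ell$, the $\ell$th term is orthogonal to $\e(\bm m^T\bm y/N)$ whenever $\|\bm m\|_\infty\le K$. This includes $\bm m=\bm0$. So $\nu$ has mean one and satisfies (\ref{eq.moments}).

\section{Proof of Theorem \ref{thm.conv}}\label{app.conv}
Let $\nu\ge0$ have mean one and satisfy (\ref{eq.moments}), with $N=\lfloor Kf_c/R\rfloor$. Let $\bm X$ be the signal (\ref{eq.example}). The vectors $\bm b_{\bm m}$ are orthonormal. The vectors $\bm a_{\bm m}$ have unit norm, and $\bm a_{\bm m}^H\bm a_{\bm m'}=0$ for $0<\|\bm m-\bm m'\|_\infty\le K$. Thus $\bm X$ is uncorrelated and, for large $f_c$,
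\[
\Delta(\bm X)\ge K/N\ge R/f_c .
\]
Summing over $\bm m$ gives the entries of the data:
\[
\bm Y_{\bm k}(\bm y,\bm y')=\begin{cases}\sqrt{\nu(\bm y)},&\bm y=\bm y'+\bm k\ \text{ in }\mathbb Z_N^d,\\0,&\text{otherwise.}\end{cases}
\]

Call $\bm y'$ \emph{blind} if $\nu$ vanishes on $\bm y'+J$. Every blind column of every $\bm Y_{\bm k}$ is zero. Let $\bm\Pi$ be the coordinate projection onto the indices that are not blind, and set
\[
\bm X'=\bm X(2\bm\Pi-\bm I).
\]
Then $\mathcal F\bm X'=\mathcal F\bm X$. Since $2\bm\Pi-\bm I$ is unitary, $\bm X'$ is uncorrelated and has the same support, separation and TV norm as $\bm X$. All entries of $\bm b_{\bm m}$ have modulus $N^{-d/2}$. So, if $\beta$ is the fraction of blind indices, then $\bm X'\ne\bm X$ whenever $\beta>0$, and
\begin{equation}\label{eq.beta}
\|\bm X+\bm X'\|_{\TV}=2\sqrt{1-\beta}\;\|\bm X\|_{\TV}.
\end{equation}

For part (a), we have $R>0$ and $2\pi R+1=\log(d/\log d)$. Hence
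\[
\lceil2\pi R\rceil\cosh(2\pi R+1)<\frac d{\log d}\,\log\frac d{\log d}<d .
\]
Proposition~\ref{prop.hole} gives a weight for which $\bm y'=\bm0$ is blind. This proves (a).

For part (b), apply Proposition~\ref{prop.hole} with $2R$ and $2f_c$ in place of $R$ and $f_c$, in a fixed dimension $d_0$ that is large enough. We obtain a weight $\nu_0$ on $\mathbb Z_N^{d_0}$, again with $N=\lfloor Kf_c/R\rfloor$, that vanishes for $\|\bm y\|_\infty\le2f_c$. Every $\bm y'$ with $\|\bm y'\|_\infty\le f_c$ is blind for $\nu_0$. These indices form a fraction at least $\beta_0=(2R/K)^{d_0}$, which does not depend on $f_c$.

In dimension $d\ge d_0$, let $\nu$ be the tensor product of $\lfloor d/d_0\rfloor$ copies of $\nu_0$ with the constant one in the remaining coordinates. It has mean one and satisfies (\ref{eq.moments}). An index is blind as soon as one of its blocks is blind, so
\[
1-\beta\le(1-\beta_0)^{\lfloor d/d_0\rfloor}.
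\]
For large $d$ this is below $\min(1,\varepsilon^2/4)$, and (\ref{eq.beta}) completes the proof.

\end{document}
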